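\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Gthr}{\mathcal{G}_{\mathrm{thr}}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Zset}{\mathcal{Z}}
\newcommand{\Qh}{\hat Q_n}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ind}[1]{\mathbf{1}[#1]}
\newcommand{\toprob}{\stackrel{p}{\to}}
\newcommand{\todist}{\stackrel{d}{\to}}
\newcommand{\lstab}{\gamma_{loss}}

\title{Cross-validation Confidence Bands for the Test Distribution:\\ A Sharp Donsker Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

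\begin{abstract}
We prove a Donsker theorem for cross-validation with any number of folds, including leave-one-out. If the predictions of a learning algorithm are stable and do not pile up at decision boundaries, then its held-out predictions behave to first order like $n$ independent observations, uniformly over a class of possibly discontinuous losses. Resampling these predictions, with no refitting, gives asymptotically exact intervals and bands for classification error, ROC curves, and AUC. For threshold losses the required stability is $o(1/(\sqrt n\log n))$, and we show that this rate is sharp, including the logarithm. The theorem covers support vector machines and regularized logistic regression in dimension $o(n/\log^3 n)$. Loss stability of order $o(1/n)$, the standard hypothesis for cross-validation inference, cannot deliver these results: in a $d$-dimensional logistic model, every classifier that beats chance has average loss stability at least of order $\max(1,\sqrt{d/\log n})/n$.
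\end{abstract}

\section{Introduction}
A run of $k$-fold cross-validation (CV) leaves one held-out prediction for every datapoint. It is common to pool these $n$ predictions and analyze them as though they came from a test set. One thresholds them to get a classification error, sweeps the threshold to draw a receiver operating characteristic (ROC) curve, computes the area under it (AUC), picks an operating point, and bootstraps the rows to get error bars. Yet the rows are dependent, since each comes from a model trained on most of the others. For bounded $k$ one can condition on a training set and study one fold at a time. That argument deteriorates as $k$ grows and says nothing about leave-one-out CV.

Bayle, Bayle, Janson, and Mackey \citep{bayle} justified this practice, for every $k$, for the average of a single loss. Their central limit theorem (CLT) asks that replacing one training point change the centered loss by $o(1/n)$ in mean square. Two obstacles separate it from the practice just described. The first is uniformity: curves, rank statistics, and tuned thresholds involve infinitely many losses at once. The second is discontinuity: moving a prediction by $\beta$ changes a smooth loss by about $\beta^2$ in mean square, but changes the 0-1 loss by about $\beta$. Even the parametric rate $\beta=1/n$ is then too slow.

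\paragraph{Our contributions}
We remove both obstacles by assuming stability of the predictions in place of stability of the loss. In Sec.~\ref{sec:donsker} we prove that the cross-validated empirical process is uniformly asymptotically linear and converges to a Brownian bridge, for any number of folds and for general classes of losses under a bracketing condition. In Sec.~\ref{sec:rates} we determine the exact stability rates for threshold losses: $o(1/\sqrt n)$ for one threshold and $o(1/(\sqrt n\log n))$ for all thresholds together. We verify the conditions for linear classifiers with nearly as many features as datapoints. We also show that the failure of loss stability in classification is unavoidable, whatever the algorithm. In Sec.~\ref{sec:ci} we derive asymptotically exact intervals and simultaneous bands that need only the output of one CV run.

\paragraph{Related work}
CLTs for CV error appear in \citep{dudoit,austern,bayle} and are surveyed in \citep{lei}. They have been extended to AUC with a bounded number of folds \citep{ledell}, to more general split-sample estimators \citep{fava}, to maxima over many models under first- and second-order stability of the loss \citep{kissel}, and to particular learners in proportional dimension \citep{proportional}. For the empirical distribution of leave-one-out residuals, \citep{steinberger,amann} prove uniform consistency under stability, without a limit law. Classical limit theory for residual processes concerns in-sample residuals, which are biased in high dimension \citep{mammen}. We know of no earlier functional CLT for leave-one-out CV of a general stable algorithm. Ours is a cross-validated counterpart of Ossiander's bracketing theorem \citep{ossiander}.

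Stability of real-valued predictions was used for classification by Bousquet and Elisseeff \citep{be}, who bound a Lipschitz surrogate of the 0-1 loss. Exponential bounds for uniformly stable losses were sharpened in \citep{fv,bkz,ncn}. From Nguyen-Cung and Nguyen \citep{ncn} we borrow a two-copy reduction to the Boolean cube and the interpretation of an exponential moment as a count of fixed points. Their bound requires the loss to have small differences everywhere, which an indicator does not. Our new steps are a local version of the fixed-point bound and an induction over scales that verifies its hypothesis. We also use a theorem from property testing \citep{cs}.

\paragraph{Notation}
We write $[n]=\{1,\dots,n\}$, $Qg=\int g\,dQ$, $\|\cdot\|$ for the maximum norm on $\R^q$, and $\|\cdot\|_2$ for the Euclidean norm. The space $\ell^\infty(\G)$ of bounded functions on $\G$ carries the supremum norm. Limits take $n\to\infty$, and are in the outer sense of \citep{vdvw} when needed. The integer $q$ is fixed, and $C$ denotes constants that depend only on $q$ unless we say otherwise.

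\section{A Donsker Theorem for Cross-validation}\label{sec:donsker}
Let $Z_0,Z_1,\dots,Z_n$ be i.i.d.\ points of $\Zset$. Split $[n]$ into $k\ge2$ fixed folds of equal size. Let $B_j$ be the ordered vector of the $m=n(1-1/k)$ indices outside fold $j$, and write $B(i)=B_j$ when $i$ lies in fold $j$. A \emph{score} is a map $s:\Zset\times\Zset^m\to\R^q$. It records what we need to know about a test point and a model trained on $T\in\Zset^m$. The main example is $s((x,y),T)=(y,\hat f(x;T))$, a label with a real-valued prediction. The algorithm need not be symmetric, and a randomized algorithm is treated conditionally on its seed. The distribution, the space $\Zset$, the score, and $k$ may all change with $n$.

Let $Q_T$ be the law of $(Z_0,s(Z_0,T))$. We compare the \emph{cross-validation distribution} with the \emph{$k$-fold test distribution},
\[
\Qh=\frac1n\sum_{i=1}^n\delta_{(Z_i,\,s(Z_i,Z_{B(i)}))}
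\qquad\text{and}\qquad
Q_n=\frac1k\sum_{j=1}^kQ_{Z_{B_j}} .
\]
For a loss $g:\Zset\times\R^q\to\R$, the numbers $\Qh g$ and $Q_ng$ are the CV error and the $k$-fold test error of \citep{bayle}. We write $\bar g(z)=\E[g(z,s(z,Z_{1:m}))]$ for the loss averaged over training sets, and view it as a loss that ignores the score.

\subsection{Score stability and regular losses}
Fix $\beta>0$, $L>0$, and a set $\T\subseteq\Zset^m$ of typical training sets, all of which may depend on $n$.

\begin{definition}[Score stability]\label{def:stab}
Let $Z_{1:m}^{\backslash l}$ be $Z_{1:m}$ with $Z_l$ replaced by an independent copy. The score is \emph{$\beta$-stable} (with typical set $\T$) if
\[
\pi_n= n\sum_{l=1}^m\P\big(\|s(Z_0,Z_{1:m})-s(Z_0,Z_{1:m}^{\backslash l})\|>\beta\big)+n\,\P(Z_{1:m}\notin\T)\to0 .
\]
\end{definition}

This concerns the effect of a training point on an independent test point. The effect of a point on its own prediction may be much larger, as it is in high dimension.

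\begin{definition}[Regular losses and bracketing numbers]\label{def:reg}
The oscillation of a loss $g$ at radius $\rho$ is
$\omega_\rho g(z,s)=\sup_{\|s'-s\|\le\rho}g(z,s')-\inf_{\|s'-s\|\le\rho}g(z,s')$, where both envelopes are assumed measurable. The loss is \emph{$L$-regular} if
\[
Q_T\,\omega_\rho g\le L\rho\qquad\text{for all }\rho\ge\beta\text{ and }T\in\T .
\]
For a class $\G$ of losses, $N(\epsilon)$ is the least number of brackets $[l,u]=\{g:l\le g\le u\}$ that cover $\G$, where $l$ and $u$ are $L$-regular with values in $[0,1]$ and $Q_T(u-l)\le\epsilon$ for all $T\in\T$.
\end{definition}

Regularity is a Lipschitz condition on average. It holds for Lipschitz losses, and for indicators it is a margin condition. Some such condition is needed, because any score can be made stable by rescaling it. The scale-free parameter is $L\beta$.

\subsection{Uniform asymptotic linearity of cross-validation}
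Our basic tool is a Bernstein inequality in which a discontinuous loss costs no more than a Lipschitz one.

\begin{proposition}[Bernstein inequality for regular losses]\label{prop:bern}
On an extension of the probability space there is an event $\Omega$, with $\P(\Omega^c)\le C\pi_n$, on which every $Z_{B_j}$ lies in $\T$ and which has the following property. For every $L$, every $L$-regular $g$ with values in $[-1,1]$, and all $v>0$ and $x\ge1$,
\begin{equation}\label{eq:bern}
\P\Big(\Omega,\ \ Q_n|g|\le v,\ \ |\Qh g-Q_ng|>C\sqrt{vx/n}+C(L\beta+1/n)x\Big)\le Ce^{-x}.
\end{equation}
The same holds with $\Qh$ replaced by $\Qh^*$, the empirical distribution of $n$ independent draws from $\Qh$.
\end{proposition}

The proof is in App.~\ref{app:bern}. Because $\Omega$ does not depend on $g$, the inequality can be chained. This gives our main result.

\begin{theorem}[Uniform asymptotic linearity of $k$-fold CV]\label{thm:linear}
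Let the score be $\beta$-stable and let $\G$ be a class of $L$-regular losses with values in $[0,1]$. Suppose $\log N(\epsilon)\le H(\epsilon)$, where $H:(0,1]\to[1,\infty)$ is nonincreasing, does not depend on $n$, and satisfies $\int_0^1\sqrt{H(t^2)}\,dt<\infty$. If
\begin{equation}\label{eq:cond}
\sqrt n\,L\beta\,H(\eta/\sqrt n)\to0\qquad\text{for every }\eta\in(0,1),
\end{equation}
then, for any sequence of fold numbers $k$,
\begin{equation}\label{eq:linear}
\sup_{g\in\G}\Big|\sqrt n(\Qh-Q_n)g-\frac1{\sqrt n}\sum_{i=1}^n\big(\bar g(Z_i)-\E\bar g(Z_0)\big)\Big|\toprob0 .
\end{equation}
\end{theorem}

Thm.~\ref{thm:linear} is proved in App.~\ref{app:linear}. The integral condition is the usual one for independent data, so the price of cross-validation is \eqref{eq:cond}. For a single loss we may take $H\equiv1$, and \eqref{eq:cond} reads $L\beta=o(1/\sqrt n)$.

\subsection{From uniform linearity to a Gaussian process}
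\begin{theorem}[Donsker theorem for $k$-fold CV]\label{thm:donsker}
Under the conditions of Thm.~\ref{thm:linear}, suppose that $\G$ and its brackets consist of functions of the score alone and do not depend on $n$. Suppose that, for some law $Q_\infty$ on $\R^q$,
\begin{equation}\label{eq:conv}
\E[(gg')(s(Z_0,Z_{1:m}))]\to Q_\infty(gg')\qquad\text{for all }g,g'\in\G\cup\{1\}.
\end{equation}
Then $Q_n\toprob Q_\infty$ and $\sqrt n(\Qh-Q_n)\todist\mathbb G$ in $\ell^\infty(\G)$, where $\mathbb G$ is a tight centered Gaussian process with covariance $Q_\infty(gg')-Q_\infty g\,Q_\infty g'$. Moreover, for two independent resamples $\Qh^*$ and $\Qh^{**}$, the processes $\sqrt n(\Qh-Q_n)$, $\sqrt n(\Qh^*-\Qh)$, and $\sqrt n(\Qh^{**}-\Qh)$ converge jointly to independent copies of $\mathbb G$.
\end{theorem}

The proof is in App.~\ref{app:donsker}. Condition \eqref{eq:conv} only identifies the limit, and it needs no rate. The random centering $Q_n$ may be much farther than $1/\sqrt n$ from $Q_\infty$.

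\section{Exact Stability Rates for Threshold Losses}\label{sec:rates}
\subsection{Sufficient conditions}\label{sec:thr}
Let the score be $(y,r)$, a label $y\in\{-1,1\}$ and a real prediction $r$, and consider
\[
\Gthr=\big\{(y,r)\mapsto\ind{\sigma y>0,\ r\le t}\ :\ \sigma\in\{-1,1\},\ t\in[-\infty,\infty]\big\}.
\]
Taking $y\equiv1$ and letting $r$ be a residual or a multiclass margin covers regression and multiclass problems. Suppose that, for a constant $D\ge1$ and every $T\in\T$,
\begin{equation}\label{eq:density}
\text{under $Q_T$, the prediction $r$ has density at most $D$ and mean absolute value at most $D$.}
\end{equation}
For $\rho<1$ the oscillation of a threshold loss is at most $\ind{|r-t|\le\rho}$, so these losses are $2D$-regular. A grid of spacing at most $\epsilon/D$ on $[-D/\epsilon,D/\epsilon]$, together with $\pm\infty$, gives $N(\epsilon)\le CD^2/\epsilon^2$. Hence \eqref{eq:linear} holds
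\[
\text{at one threshold if }\ \beta=o\Big(\frac1{\sqrt n}\Big),
\qquad\text{and over all of $\Gthr$ if }\ \beta=o\Big(\frac1{\sqrt n\log n}\Big).
\]
By tightness and the density bound, every subsequence has a further subsequence along which \eqref{eq:conv} holds.

These conditions hold for standard classifiers in high dimension. No model for the labels is required, and the training loss need not be smooth.

\begin{proposition}[Support vector machines and logistic regression]\label{prop:svm}
Let $Z_0=(X,Y)\in\R^d\times\{-1,1\}$ with $d\le n$. Suppose that, for a constant $K$, we have $\|X\|_2\le K\sqrt d$ and $\|\E[YX]\|_2\ge1/K$, and that for every unit vector $u$ the variable $u^\top X$ has density at most $K$ and satisfies $\E\exp((u^\top X)^2/K^2)\le2$. Let $\ell(t)$ be $(1-t)_+$ or $\log(1+e^{-t})$, fix $\mu>0$, and put
\[
\hat w=\operatorname*{argmin}_w\ \frac1m\sum_{l=1}^m\ell(Y_lw^\top X_l)+\frac\mu2\|w\|_2^2,
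\qquad s((x,y),Z_{1:m})=(y,\hat w^\top x).
\]
Then the score is $\beta$-stable with $\beta=C\sqrt{d\log n}/n$ and \eqref{eq:density} holds, with $C$ and $D$ depending only on $K$ and $\mu$. Thus \eqref{eq:linear} holds for the 0-1 loss if $d=o(n/\log n)$, and for $\Gthr$ if $d=o(n/\log^3n)$.
\end{proposition}

See App.~\ref{app:svm} for the proof.

\subsection{Sharpness of the conditions}
Neither rate of Sec.~\ref{sec:thr} can be relaxed.

\begin{theorem}[Sharpness of both stability rates]\label{thm:sharp}
Let $k=n$. In each case below, for large $n$ there is a deterministic symmetric algorithm with $y\equiv1$, $\T=\Zset^m$, and $\pi_n=0$ that satisfies \eqref{eq:density} with $D=4$ and has the stated property.
\begin{enumerate}
\item[(i)] If $\beta=c/\sqrt n$ with $c>0$, then at one fixed threshold $\sqrt n(\Qh-Q_n)g$ has a non-Gaussian limit.
\item[(ii)] If $n^{-3/4}\le\beta\le n^{-1/2}$, then with probability tending to one there is an interval $J$ of length at most $\beta\log n$ such that
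\[
\Qh(r\in J)-Q_n(r\in J)\ge\beta\log n/100 .
\]
In particular, \eqref{eq:linear} fails for $\Gthr$ when $\beta=c/(\sqrt n\log n)$, for every $c>0$.
\end{enumerate}
\end{theorem}

The constructions are in App.~\ref{app:sharp}. Between the two rates, CV can be asymptotically normal at every fixed threshold while the functional CLT fails. This cannot happen for the empirical distribution function of an i.i.d.\ sample.

\subsection{Comparison with prior work}
For a loss $h(z,T)$, the \emph{loss stability} of \citep{kumar} is
\[
\lstab(h)=\frac1m\sum_{l=1}^m\E\Big[\Var_{Z_0}\big(h(Z_0,Z_{1:m})-h(Z_0,Z_{1:m}^{\backslash l})\big)\Big],
\]
where the variance is over $Z_0$ only. The result of \citep{bayle} that treats all $k$ alike, their Thm.~2, bounds the variance of the remainder in \eqref{eq:linear}, for one loss, by $\frac32m\lstab(h)$. The CLT of \citep{austern} assumes that a larger stability parameter is $o(1/n)$. We show that no classifier can make this bound small throughout even a logistic model.

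\begin{theorem}[Classifiers that learn are not loss stable]\label{thm:nogo}
Under $P_\theta$, let $X$ be uniform on the sphere of radius $\sqrt d$ in $\R^d$, and let $Y\in\{-1,1\}$ satisfy $P_\theta(Y=1\mid X)=1/(1+e^{-\theta^\top X})$. Draw $\theta\sim\mathcal N(0,I_d/d)$. Let $h$ be the 0-1 loss of any classifier trained on $m$ points whose expected test error, averaged over $\theta$, is at most $(1-a)/2$ for some $a\in(0,1)$. Then, for a constant $c_a>0$ depending only on $a$,
\[
m\,\E\big[\lstab(h;P_\theta)\big]\ge c_a\max\Big(1,\sqrt{d/\log(2m)}\Big).
\]
\end{theorem}

The proof, in App.~\ref{app:nogo}, adapts the fingerprinting and score attack arguments of differential privacy \citep{dwork,cai}. Instability was previously shown for risk minimization with tied hypotheses \citep{rubinstein} and for comparisons of Lasso fits \citep{bjm}, and \citep{clb} studies the cost of stability in estimation.

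Thm.~\ref{thm:nogo} is a statement about the average over $\theta$. When $d/\log n\to\infty$, the values with $\|\theta\|_2\notin[1/2,2]$ contribute $o(1)$ to its left side, since $\lstab\le1$. So $m\lstab$ diverges along some sequence of parameters with $\|\theta\|_2\in[1/2,2]$. All such distributions satisfy the hypotheses of Prop.~\ref{prop:svm}, by which the remainder for its two classifiers tends to zero when $d=o(n/\log n)$.

Our hypotheses and those of \citep{bayle} are not nested. Theirs allow unbounded losses and vanishing variances and use only second moments, while Def.~\ref{def:stab} is a tail condition.

\section{Confidence Intervals and Bands for the $k$-fold Test Distribution}\label{sec:ci}
Let $\phi$ map distributions into a normed space with norm $|\cdot|$. We call $\phi$ \emph{uniformly differentiable} at $Q_\infty$ if there is a continuous linear map $\phi'$, defined on a closed subspace $\mathbb D\subseteq\ell^\infty(\G)$ that contains $\mathbb G$ almost surely, such that
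\[
\sqrt n(\phi(\nu_n')-\phi(\nu_n))\to\phi'(\Delta)
\quad\text{whenever}\quad \nu_n\to Q_\infty\ \text{ and }\ \sqrt n(\nu_n'-\nu_n)\to\Delta\in\mathbb D
\]
in $\ell^\infty(\G)$. This is the usual uniform form of Hadamard differentiability \citep[Sec.~3.9]{vdvw}.

\begin{theorem}[Asymptotically exact intervals and bands]\label{thm:ci}
Fix $\alpha\in(0,1)$.
\begin{enumerate}
\item[(i)] Suppose Thm.~\ref{thm:linear} applies to $\G=\{g\}$ and $\liminf_n\Var(\bar g(Z_0))>0$. Let $\hat\sigma_n^2=\Qh g^2-(\Qh g)^2$ and let $z_{1-\alpha/2}$ be the normal quantile. Then $\Qh g\pm z_{1-\alpha/2}\hat\sigma_n/\sqrt n$ covers $Q_ng$ with probability tending to $1-\alpha$.
\item[(ii)] Suppose Thm.~\ref{thm:donsker} applies, $\phi$ is uniformly differentiable at $Q_\infty$, and $|\phi'(\mathbb G)|$ has a continuous distribution function. Let $\hat c$ be the $(1-\alpha)$-quantile of $|\phi(\Qh^*)-\phi(\Qh)|$ given the data. Then
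\[
\P\big(|\phi(\Qh)-\phi(Q_n)|\le\hat c\big)\to1-\alpha .
\]
\end{enumerate}
\end{theorem}

The proof is in App.~\ref{app:ci}. Part (i) is the interval of \citep{bayle} with their all-pairs variance estimate, now justified for leave-one-out classification error. Part (ii) resamples stored predictions and fits no model. We list four uses of it. In each we assume \eqref{eq:density}, that both labels have positive limiting probability, and the continuity condition in (ii). Write $F_\pm(t)=\nu(y=\pm1,\ r\le t)$.

\paragraph{ROC bands}
The false and true positive rates $1-F_\pm(t)/F_\pm(\infty)$ are smooth functions of $F_\pm(t)$ and $F_\pm(\infty)$, with bounded second derivatives near the limit. The pair of curves is therefore uniformly differentiable in the supremum norm over $t$, and we obtain an exact simultaneous band. The same reasoning covers accuracy and the $F_1$ score as functions of $t$. These bands remain valid at a threshold chosen by inspecting the same predictions.

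\paragraph{AUC}
The pooled AUC is $\int F_-\,dF_+/(F_-(\infty)F_+(\infty))$. If $F_\pm'=F_\pm+\Delta_\pm/\sqrt n$, Fubini's theorem gives
\[
\sqrt n\Big(\int F_-'\,dF_+'-\int F_-\,dF_+\Big)=\int\Delta_-\,dF_+'+\int\big(\Delta_+(\infty)-\Delta_+(t-)\big)\,dF_-(t).
\]
The right side converges when $F_\pm$ converge uniformly and $\Delta_\pm$ converge uniformly to continuous limits. The paths of $\mathbb G$ are continuous in $t$, so AUC is uniformly differentiable.

\paragraph{Comparing algorithms}
Put the predictions of two algorithms into one score and take the union of their threshold classes. Part (ii) then gives an interval for the difference of their AUCs.

\paragraph{The model trained on all the data}
Let $k=n$, and suppose the score is also defined on $n$ training points, with
\begin{equation}\label{eq:delete}
\frac1n\sum_{i=1}^n\P\big(\|s(Z_0,Z_{1:n})-s(Z_0,Z_{B(i)})\|>\beta\big)=o(1/\sqrt n).
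\end{equation}
Regularity and Markov's inequality give $\sup_{g\in\G}|Q_{Z_{1:n}}g-Q_ng|\le L\beta+o_p(1/\sqrt n)$. Thms.~\ref{thm:linear}, \ref{thm:donsker}, and \ref{thm:ci} then hold with $Q_n$ replaced by $Q_{Z_{1:n}}$, the test distribution of the model that is deployed. The classifiers of Prop.~\ref{prop:svm} satisfy \eqref{eq:delete}.

\section{Conclusion and Future Work}
Under score stability and a margin condition, pooled CV predictions may be analyzed as a test set of size $n$, and for threshold losses we have identified the exact stability that this requires. Two questions remain open. We have shown that \eqref{eq:cond} is sharp for one loss and for thresholds, but not for larger classes. Our condition also excludes local rules with few neighbors, for which a small fraction of the training points have large influence.

\section*{Broader Impact}
ROC curves and AUCs computed from pooled CV predictions inform clinical and other decisions. Our results say when their usual error bars can be trusted in large samples. The constants in our proofs are too large to certify a particular small study.

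\appendix
\section{Proof of Prop.~\ref{prop:bern}: Bernstein inequality for regular losses}\label{app:bern}
We use two facts about the cube, with Hamming distance $d_H$. The random map in the first proof is that of \citep{ncn}. By counting only \emph{unique} fixed points, we need smoothness only around the realized point.

\begin{lemma}[Local exponential inequality]\label{lem:cube}
For $u:\{-1,1\}^n\to[-1,1]^n$ define
\[
o_i(y,r)=\max_{d_H(y,y')\le r}|u_i(y')-u_i(y)|,\qquad K_u(y)=\max_{r\in[n]}\frac1r\sum_{i=1}^no_i(y,r).
\]
If $\varepsilon$ is uniform on the cube and $|\lambda|\le1/2$, then
\[
\E\Big[\exp\Big(\lambda\sum_i\varepsilon_iu_i(\varepsilon)-\lambda^2\sum_iu_i(\varepsilon)^2\Big)\,\ind{|\lambda|K_u(\varepsilon)\le1/20}\Big]\le2 .
\]
\end{lemma}
\begin{proof}
Let $U_1,\dots,U_n$ be independent and uniform on $[-1,1]$. Define a random map $\Phi$ of the cube by $\Phi(y)_i=1$ if $U_i\le\lambda u_i(y)$ and $\Phi(y)_i=-1$ otherwise. Then
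\[
\P(\Phi(y)=y)=2^{-n}\prod_i(1+\lambda y_iu_i(y)).
\]
Fix $y$ with $|\lambda|K_u(y)\le1/20$ and condition on $\Phi(y)=y$. The $U_i$ remain independent. Each is uniform on an interval of length at least $1/2$ with an endpoint at $\lambda u_i(y)$.

Suppose $y'$ is another fixed point, at distance $r$ from $y$. For each of the $r$ indices with $y_i\ne y_i'$, the variable $U_i$ lies between $\lambda u_i(y)$ and $\lambda u_i(y')$. So at least $r$ of the independent events $\{|U_i-\lambda u_i(y)|\le|\lambda|o_i(y,r)\}$ occur. Their probabilities sum to at most $2|\lambda|rK_u(y)\le r/10$, so this has probability at most $(r/10)^r/r!\le(e/10)^r$. Since $\sum_{r\ge1}(e/10)^r<1/2$,
\[
\P(\Phi(y)=y)\le2\,\P(y\text{ is the only fixed point of }\Phi).
\]
The events on the right are disjoint for different $y$. Sum over $y$ and use $1+t\ge e^{t-t^2}$ for $|t|\le1/2$.
\end{proof}

The second fact is the analysis of the edge tester for the Lipschitz property on the cube.

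\begin{lemma}[{Lipschitz repair \citep[Thm.~1.4 and Sec.~2.1]{cs}}]\label{lem:repair}
There is an absolute constant $C_0$ with the following property. If $f:\{-1,1\}^m\to\R$ changes by more than $\beta$ across exactly $V$ edges of the cube, then $f$ can be made $\beta$-Lipschitz for $d_H$ by changing at most $C_0V$ of its values.
\end{lemma}

The repair can be chosen measurably: keep $f$ on the first largest set on which it is $\beta$-Lipschitz, and use McShane's extension elsewhere.

\paragraph{Reduction to the cube}
Let $(Z_i^+,Z_i^-)_{i\le n}$ be $2n$ independent copies of $Z_0$, and let $\varepsilon$ be an independent uniform point of the cube. Realize the data as $Z_i=Z_i^{\varepsilon_i}$. Then $Z_i'=Z_i^{-\varepsilon_i}$ defines an independent copy of the data. For $y$ in the cube put
\[
s_i^\pm(y)=s\big(Z_i^\pm,(Z_l^{y_l})_{l\in B(i)}\big).
\]
Apply Lemma~\ref{lem:repair} to each of the $q$ coordinates of $s_i^\pm$, as a function of $y_{B(i)}$. This gives maps $t_i^\pm$, not depending on $\varepsilon$, with $\|t_i^\pm(y)-t_i^\pm(y')\|\le\beta d_H(y,y')$. Flipping $\varepsilon_l$ replaces a training point by an independent copy. Taking the expected number of violating edges therefore gives
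\begin{equation}\label{eq:repair}
\P\big(t_i^\pm(\varepsilon)\ne s_i^\pm(\varepsilon)\big)\le C\pi_n/n .
\end{equation}
Let $\Omega$ be the event that $t_i^\pm(\varepsilon)=s_i^\pm(\varepsilon)$ for all $i$ and both signs, and that every $Z_{B_j}$ lies in $\T$. Then $\P(\Omega^c)\le C\pi_n$.

\paragraph{A bound for locally smooth losses}
For a loss $f$ with values in $[0,1]$, set
\[
A(f)=\sum_if(Z_i,t_i^{\varepsilon_i}(\varepsilon)),\quad
A'(f)=\sum_if(Z_i',t_i^{-\varepsilon_i}(\varepsilon)),\quad
M(f)=A(f)+A'(f),\quad \mu(f)=nQ_nf .
\]
On $\Omega$ we have $A(f)=n\Qh f$. Let $u_i(y)=f(Z_i^+,t_i^+(y))-f(Z_i^-,t_i^-(y))$ and $K(f)=K_u(\varepsilon)$. Then $A-A'=\sum_i\varepsilon_iu_i(\varepsilon)$ and $\sum_iu_i(\varepsilon)^2\le M$. Let $0<\lambda\le1/2$. Apply Lemma~\ref{lem:cube} with $\pm\lambda$, conditionally on the pairs. By Markov's inequality, outside an event of probability $4e^{-x}$,
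\[
\lambda K(f)\le1/20\quad\Longrightarrow\quad|A-A'|\le\lambda M+x/\lambda .
\]
On $\Omega$, $A'$ equals $\sum_if(Z_i',s(Z_i',Z_{B(i)}))$. Given $Z_{1:n}$, this is a sum of independent variables in $[0,1]$ with total mean $\mu$. By Chernoff's bound it is within $\lambda\mu+x/\lambda$ of $\mu$, outside an event of probability $2e^{-x}$.

When both bounds hold, $M\le2A'+M/2+x/\lambda$ and $A'\le3\mu/2+x/\lambda$. We conclude that, outside an event of probability $6e^{-x}$, on $\Omega\cap\{\lambda K(f)\le1/20\}$,
\begin{equation}\label{eq:star}
M(f)\le6\mu(f)+6x/\lambda
\qquad\text{and}\qquad
|A(f)-\mu(f)|\le7\lambda\mu(f)+5x/\lambda .
\end{equation}

\paragraph{Smoothing the loss}
Let $g$ be $L$-regular with values in $[0,1]$. For an integer $a\ge0$, let $g^{a}$ and $g_{a}$ be the supremum and infimum of $g(z,\cdot)$ over the ball of radius $a\beta$, and let $w_a=g^a-g_a$. For an integer $R\ge1$ define
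\[
f_R^+=\frac1R\sum_{a=R}^{2R-1}g^a,\qquad f_R^-=\frac1R\sum_{a=R}^{2R-1}g_a,\qquad f_R^0=f_R^+-f_R^- .
\]
These take values in $[0,1]$ and satisfy $f_R^-\le g\le f_R^+$ and $w_R\le f_R^0\le w_{2R}$. We claim that if $f$ is any of the three and $\|s'-s\|\le r\beta$ for an integer $r\ge1$, then
\begin{equation}\label{eq:smooth}
|f(z,s')-f(z,s)|\le\frac r{\max(r,R)}\,w_{3\max(r,R)}(z,s).
\end{equation}
If $r\le R$, then $g^{a-r}(z,s)\le g^a(z,s')\le g^{a+r}(z,s)$ for $a\ge R$. Shifting the range of summation by $r$ exchanges $r$ terms, so $f_R^+$ changes by at most $(r/R)(g^{3R}-g)(z,s)$. Likewise $f_R^-$ changes by at most $(r/R)(g-g_{3R})(z,s)$. These two bounds add up to the right side of \eqref{eq:smooth}. If $r>R$, the values of $f_R^\pm$ at $s$ and $s'$ all lie in $[g_{3r}(z,s),g^{3r}(z,s)]$, and those of $f_R^0$ lie in $[0,w_{3r}(z,s)]$. This proves the claim. Since the $t_i^\pm$ are $\beta$-Lipschitz, it follows that
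\begin{equation}\label{eq:K}
K(f)\le\sup_{r\ge R}M(w_{3r})/r\qquad\text{for }f\in\{f_R^+,f_R^-,f_R^0\}.
\end{equation}

\paragraph{Induction over scales}
The margin counts $M(w_r)$ are themselves cross-validated sums. By \eqref{eq:K}, however, the count at one scale can be bounded using the counts at larger scales. Put
\[
b=1+nL\beta,\qquad \lambda_0=\frac1{2400\,b},\qquad R_j=3^j\lceil14400\,x\rceil,\qquad m_j=\frac{M(w_{R_j})}{R_j}\qquad(j\ge0).
\]
If $R_i\le r<R_{i+1}$, then $M(w_{3r})/r\le9m_{i+2}$. So if $m_i\le13b$ for all $i>j$, the three smoothed losses at scale $R_j$ have $K(f)\le117b$, and hence $\lambda_0K(f)\le1/20$.

Apply \eqref{eq:star} to $f_{R_j}^0$ with $\lambda_0$ and with $3^jx$ in place of $x$, for every $j\ge0$. The exceptional events have total probability at most $\sum_j6e^{-3^jx}\le7e^{-x}$. Work on $\Omega$ and outside these events. For all large $j$ we have $m_j\le2n/R_j\le13b$. Suppose $m_i\le13b$ for all $i>j$. Regularity gives $\mu(f_{R_j}^0)\le2R_jb$, so
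\[
M(w_{R_j})\le M(f_{R_j}^0)\le12R_jb+14400\cdot3^jxb\le13R_jb .
\]
By downward induction, $m_j\le13b$ for every $j$. In particular $\lambda_0K(f_{R_0}^\pm)\le1/20$.

\paragraph{Removing the smoothing}
For $0<\lambda\le\lambda_0$, apply \eqref{eq:star} to $f_{R_0}^+$ and $f_{R_0}^-$. They bracket $g$, and on $\Omega$ we have $|\mu(f_{R_0}^\pm)-\mu(g)|\le2R_0b\le Cx/\lambda$. Thus, on $\Omega$ and outside an event of probability $19e^{-x}$,
\[
|\Qh g-Q_ng|\le7\lambda Q_ng+Cx/(n\lambda).
\]
Taking $\lambda=\min(\lambda_0,\sqrt{x/(nv)})$ proves \eqref{eq:bern} for $g$ with values in $[0,1]$.

For the resample, write $\kappa=L\beta+1/n$. When $Q_ng\le v$, the bound just proved gives $\Qh g\le C(v+\kappa x)$. Given the data, Bernstein's inequality shows that, with probability at least $1-2e^{-x}$,
\[
|\Qh^*g-\Qh g|\le C\sqrt{x\Qh g/n}+Cx/n\le C\sqrt{vx/n}+C\kappa x .
\]
Finally, a signed $g$ is the difference of its positive and negative parts, and both are $L$-regular. \qed

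\section{Proof of Thm.~\ref{thm:linear}: Uniform asymptotic linearity of $k$-fold CV}\label{app:linear}
The quantity inside the absolute value in \eqref{eq:linear} equals $\sqrt n(\Qh-Q_n)(g-\bar g)$. Write $\kappa=L\beta+1/n$. Since $t\sqrt{H(t^2)}\le\int_0^t\sqrt{H(u^2)}\,du$, we have $\epsilon H(\epsilon)\to0$ as $\epsilon\to0$. Together with \eqref{eq:cond}, this gives
\begin{equation}\label{eq:kappa}
\sqrt n\,\kappa\,H(\eta/\sqrt n)\to0\qquad\text{for every }\eta\in(0,1).
\end{equation}

\begin{lemma}[A single loss]\label{lem:single}
Uniformly over $L$-regular $g$ with values in $[0,1]$, we have $\E\Qh|g-\bar g|=\E Q_n|g-\bar g|\to0$ and $\P(\sqrt n|(\Qh-Q_n)(g-\bar g)|>\zeta)\to0$ for each $\zeta>0$.
\end{lemma}
\begin{proof}
In the notation of App.~\ref{app:bern}, $s_1^+(\varepsilon)$ and $s_1^+(-\varepsilon)$ are the scores of $Z_1^+$ under two independent training sets. By Jensen's inequality, the two equal expectations in the statement are at most
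\begin{equation}\label{eq:two}
\E\big|g(Z_1^+,s_1^+(\varepsilon))-g(Z_1^+,s_1^+(-\varepsilon))\big| .
\end{equation}
Each coordinate of $t_1^+(\varepsilon)-t_1^+(-\varepsilon)$ is an odd, $2\beta$-Lipschitz function of $\varepsilon$. By the Efron--Stein inequality its second moment is at most $n\beta^2$. For $\rho\ge\beta$, regularity, Chebyshev's inequality, and \eqref{eq:repair} bound \eqref{eq:two} by $L\rho+qn\beta^2/\rho^2+C\pi_n$. For large $n$ we may take $\rho=(\sqrt nL\beta)^{2/3}/L$, and the bound becomes $\alpha_n=C(\sqrt nL\beta)^{2/3}+C\pi_n\to0$.

The loss $g-\bar g$ is $L$-regular. Apply Prop.~\ref{prop:bern} with $v=\sqrt{\alpha_n}$. Outside an event of probability $\sqrt{\alpha_n}+C\pi_n+Ce^{-x}$, we get $\sqrt n|(\Qh-Q_n)(g-\bar g)|\le C\sqrt{vx}+C\sqrt n\kappa x$. Let $n\to\infty$ and then $x\to\infty$.
\end{proof}

For large integers $a$, put $e_a=4^{-a}+\inf\{\epsilon:H(\epsilon)\le2^a\}$. Then $e_a$ decreases to zero and $H(e_a)\le2^a$. The square root of the infimum is the length of $\{t:H(t^2)>2^a\}$, so
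\begin{equation}\label{eq:sum}
\sum_a\sqrt{2^ae_a}\le C+C\int_0^1\sqrt{H(t^2)}\,dt<\infty .
\end{equation}
Cover $\G$ by at most $\exp(2^a)$ brackets of size $e_a$, and assign to each $g$ a bracket $[l_a(g),u_a(g)]$ containing it.

\begin{lemma}[Chaining]\label{lem:chain}
Let $\tilde Q$ be $\Qh$ or $\Qh^*$, and let $\Pi$ be the identity or the map $g\mapsto\bar g$. For each $\zeta>0$,
\[
\lim_{a_0\to\infty}\limsup_{n\to\infty}\ \P\Big(\sup_{g\in\G}\sqrt n\,\big|(\tilde Q-Q_n)\Pi(g-l_{a_0}(g))\big|>\zeta\Big)=0 .
\]
\end{lemma}
\begin{proof}
Both choices of $\Pi$ are linear, preserve order, and do not increase oscillation. If $[l,u]$ has size $\epsilon$ and $\pi_n\le1$, then $Q_n\Pi(u-l)\le\epsilon+1/n$ on $\Omega$.

Fix $\eta\in(0,1)$ and let $a_1$ be the least integer greater than $a_0$ with $2^{a_1}\ge H(\eta/\sqrt n)$. At level $a_1$, use brackets of size $\min(e_{a_1},\eta/\sqrt n)$ instead. There are still at most $\exp(2^{a_1})$ of them.

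For $a_0\le a<a_1$ there are at most $\exp(3\cdot2^a)$ links $f=\Pi(l_{a+1}(g)-l_a(g))$. Each is $2L$-regular, takes values in $[-1,1]$, and has $Q_n|f|\le2e_a+2/n$ on $\Omega$. Apply Prop.~\ref{prop:bern} with $x=2^{a+2}$. On $\Omega$ and outside an event of probability $C\exp(-2^a)$, every link at level $a$ satisfies
\[
\sqrt n|(\tilde Q-Q_n)f|\le C\sqrt{2^ae_a}+C\sqrt n\kappa2^a .
\]
At the last level, $0\le\Pi(g-l_{a_1}(g))\le f'$, where $f'=\Pi(u_{a_1}(g)-l_{a_1}(g))$. Apply Prop.~\ref{prop:bern} to each $f'$ with $x=2^{a_1+1}$. On $\Omega$ and outside an event of probability $C\exp(-2^{a_1})$, for all $g$,
\[
\sqrt n|(\tilde Q-Q_n)\Pi(g-l_{a_1}(g))|\le\sqrt n\max(\tilde Qf',Q_nf')\le C\eta+C\sqrt n\kappa2^{a_1}.
\]
Summing over levels, the supremum in the statement is at most
\[
C\sum_{a\ge a_0}\sqrt{2^ae_a}+C\eta+C\sqrt n\kappa2^{a_1}
\]
with probability at least $1-C\pi_n-C\exp(-2^{a_0})$. The last term tends to zero by \eqref{eq:kappa}, because $2^{a_1}\le2\max(2^{a_0},H(\eta/\sqrt n))$. Take $\eta$ small and use \eqref{eq:sum}.
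\end{proof}

By Lemma~\ref{lem:chain} with both choices of $\Pi$, replacing $g$ by $l_{a_0}(g)$ in $\sqrt n(\Qh-Q_n)(g-\bar g)$ causes a uniformly small error when $a_0$ is large. For fixed $a_0$ the number of losses $l_{a_0}(g)$ is bounded in $n$, and Lemma~\ref{lem:single} applies to each. This proves \eqref{eq:linear}. \qed

\section{Proof of Thm.~\ref{thm:donsker}: Donsker theorem for $k$-fold CV}\label{app:donsker}
By Lemma~\ref{lem:single} and \eqref{eq:conv}, for $g,g'\in\G\cup\{1\}$ we have $\E[\bar g(Z_0)\bar g'(Z_0)]\to Q_\infty(gg')$ and $Q_ng\toprob Q_\infty g$. With Chebyshev's inequality, we also get $\Qh(gg')\toprob Q_\infty(gg')$. If $g$ and $g'$ share a bracket of size $\epsilon$, then $|Q_ng-Q_ng'|\le\epsilon$ on $\Omega$, and so $|Q_\infty g-Q_\infty g'|\le\epsilon$. Hence $Q_n\toprob Q_\infty$ uniformly over $\G$.

Thm.~\ref{thm:linear} and the CLT for bounded triangular arrays give finite-dimensional convergence of $\sqrt n(\Qh-Q_n)$. Given the data, the two resampled processes are independent normalized sums of bounded i.i.d.\ terms, whose covariances converge in probability to those of $\mathbb G$. Their conditional characteristic functions therefore converge in probability to the Gaussian ones. This gives joint finite-dimensional convergence to independent copies.

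The level-$a_0$ brackets induce a finite partition of $\G$ that does not depend on $n$. By Lemma~\ref{lem:chain} with $\Pi$ the identity, all three processes have small oscillation on its cells, with high probability, when $a_0$ is large. They are thus asymptotically tight, and weak convergence follows \citep[Thms.~1.5.4 and 1.5.6]{vdvw}. \qed

\section{Proof of Prop.~\ref{prop:svm}: Support vector machines and logistic regression}\label{app:svm}
Here constants depend on $K$ and $\mu$. If two $\mu$-strongly convex functions differ by a $\Lambda$-Lipschitz function, their minimizers are within $\Lambda/\mu$. Since $\ell$ is $1$-Lipschitz, replacing a training point moves $\hat w$ by at most $2K\sqrt d/(\mu m)$. The same bound holds for adding a point. The test point is independent of this displacement, so its prediction moves by more than $\beta=2K^2\sqrt{3d\log n}/(\mu m)$ with probability at most $2n^{-3}$. As $m\ge n/2$, this controls the first term of $\pi_n$ at the stated rate, and it proves \eqref{eq:delete}.

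Let $u$ be the unit vector along $\E[YX]$ and let $\hat\nu=\frac1m\sum_lY_lX_l$. Let $\T$ consist of the training sets with
\[
u^\top\hat\nu\ge\frac1{2K},\qquad\frac1m\sum_l(u^\top X_l)^2\le C_1,\qquad\|\hat\nu\|_2\le C_1 .
\]
For a large constant $C_1$, we have $\P(Z_{1:m}\notin\T)\le Ce^{-n/C}$. This follows from the sub-Gaussian and Bernstein tail bounds, using a $1/2$-net of the sphere and $d\le2m$ for the third condition.

Both losses satisfy $\ell(0)-ct\le\ell(t)\le\ell(0)-ct+t^2$, with $c=1$ or $c=1/2$. On $\T$, the objective at $\tau u$ is at most $\ell(0)-c\tau/(2K)+(C_1+\mu/2)\tau^2$. For a small constant $\tau$ this equals $\ell(0)-c'$ with $c'>0$. The objective at $\hat w$ is at least $\ell(0)-C_1\|\hat w\|_2$, so $\|\hat w\|_2\ge c'/C_1$. Comparison with $w=0$ gives $\|\hat w\|_2\le\sqrt{2/\mu}$. Given the training set, $\hat w^\top X$ therefore has density at most $KC_1/c'$ and bounded mean absolute value, which is \eqref{eq:density}. The oscillation of the 0-1 loss is at most $\ind{|r|\le\rho}$ for $\rho<1$, so it is $2D$-regular as well. The conclusions follow from Thm.~\ref{thm:linear} as in Sec.~\ref{sec:thr}. \qed

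\section{Proof of Thm.~\ref{thm:sharp}: Sharpness of both stability rates}\label{app:sharp}
\paragraph{One threshold}
Let $Z=(U,\xi)$, with $U$ uniform on $[0,1]$ and $\xi$ an independent uniform sign. Define the prediction at $(u,\xi)$ as $r=u+\frac\beta2\xi\prod_l\xi_l$, where the product runs over the training set. Replacing a training point changes $r$ by at most $\beta$, and the conditional density of $r$ is at most $1$. For $g=\ind{r\le1/2}$ we have $Q_ng=1/2$. Every held-out prediction equals $U_i+\beta\sigma/2$, where $\sigma=\prod_{i\le n}\xi_i$. So $\sqrt n(\Qh-Q_n)g$ converges to an equal mixture of $\mathcal N(c/2,1/4)$ and $\mathcal N(-c/2,1/4)$.

\paragraph{All thresholds}
We run feature selection separately in many cells and shift predictions in proportion to the winner's lead. A related use of an extreme feature appears in the tail lower bound of \citep{dewa}. The Poisson weights, which make the calculation exact, come from the functional representation of \citep{li}.

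Put $R=\frac14\log n$, $\rho=\beta R/3$, and $M=\lceil1/\rho\rceil$. Let $Z=(I,U,\xi)$ have independent components, with $I$ uniform on $[M]$, $U$ uniform on $[0,1]$, and $\xi=(\xi_a)_{a\ge1}$ a sequence of independent uniform signs. For each cell $b\in[M]$, let $(\Gamma_{b,a})_{a\ge1}$ be the arrival times of an independent unit-rate Poisson process. Given a training set, define
\[
V_{b,a}=\sum_{l:\,I_l=b}\log(1+\xi_{l,a}/2)-\log\Gamma_{b,a}.
\]
Since $\Gamma_{b,a}\to\infty$, a maximizer $a_b$ exists; take the first. Let $\Delta_b=V_{b,a_b}-\max_{a\ne a_b}V_{b,a}$ be its lead. The prediction at a test point $(b,u,\xi)$ is
\[
r=\rho\big(3b+u+\min(\Delta_b/R,1)\,\xi_{a_b}\big).
\]
Cell $b$ has predictions in $[\rho(3b-1),\rho(3b+2)]$, and these intervals have disjoint interiors. So the conditional density of $r$ is at most $1/(M\rho)\le1$, and $r\in[0,4]$ for large $n$.

Deleting or adding a point changes each difference $V_{b,a}-V_{b,a'}$ by at most $\log3$, so a replacement changes it by less than $3$. If the winner stays the same, its lead changes by at most $3$. If the winner changes, the old and new leads sum to at most $3$. In either case $r$ moves by at most $3\rho/R=\beta$. Thus $\pi_n=0$ for almost every realization of $\Gamma$.

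Now compute $a_b$ and $\Delta_b$ from all $n$ points, and condition on $I_1,\dots,I_n$. The cells are independent. In a cell with $n_b$ points, the pairs $(\Gamma_{b,a},(\xi_{l,a})_{l:I_l=b})$ form a Poisson process on $(0,\infty)\times\{-1,1\}^{n_b}$ with uniform marks. Dividing the first coordinate by $\prod_l(1+\xi_{l,a}/2)$ turns it into $e^{-V_{b,a}}$. By the mapping theorem, the result is a unit-rate Poisson process whose independent marks have i.i.d.\ coordinates equal to $1$ with probability $3/4$. The winner is its first point. The ratio of the first two arrival times is uniform, so $\Delta_b$ is standard exponential and independent of the winner's mark.

Since $M\ge12\sqrt n/\log n$, the probability that no cell has $\Delta_b\ge R+2$ is at most $\exp(-Me^{-2}n^{-1/4})\to0$. Let $b$ be the first such cell. Every leave-one-out fit has winner $a_b$ in this cell, with lead at least $R$. For $J=(\rho(3b+1),\rho(3b+2)]$ we therefore have, almost surely,
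\[
Q_n(r\in J)=\frac1{2M},\qquad\Qh(r\in J)=\frac1n\#\{i:I_i=b,\ \xi_{i,a_b}=1\}.
\]
Because $n/M\ge n^{1/4}$ for large $n$, all cells have $n_b\ge0.99\,n/M$ with probability tending to one. Given the cell indices and the leads, the count above is $\mathrm{Binomial}(n_b,3/4)$. So $\Qh(r\in J)\ge0.7/M$ with probability tending to one, and $0.2/M\ge\beta\log n/100$ for large $n$. By averaging, for each $n$ some realization of $\Gamma$ achieves at least this probability. Fixing it makes the algorithm deterministic.

Finally, let $\beta=c/(\sqrt n\log n)$. The linear term in \eqref{eq:linear} is an ordinary empirical process with polynomial bracketing numbers. By the bracketing maximal inequality \citep[Thm.~2.14.2]{vdvw}, its increments over intervals of length at most $\beta\log n$ tend to zero uniformly in probability. The increment of $\sqrt n(\Qh-Q_n)$ over $J$ is at least $c/100$, so \eqref{eq:linear} fails. \qed

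\section{Proof of Thm.~\ref{thm:nogo}: Classifiers that learn are not loss stable}\label{app:nogo}
Let $\hat f(x)\in\{-1,1\}$ be the trained classifier, and let $\hat f^{\backslash l}$ be its version with $Z_l$ replaced. Put $\psi_x(\theta)=\E[\hat f(x)\mid\theta]$ and $\eta(t)=\tanh(t/2)$, so that $\E[Y\mid X,\theta]=\eta(\theta^\top X)$. The accuracy assumption says that $\E[\eta(\theta^\top X_0)\psi_{X_0}(\theta)]\ge a$. Given $X_0=x$, the variable $t=\theta^\top x$ is standard normal. With $\tau=\sqrt{2\log(4/a)}$ we have $\P(|t|>\tau)\le a/2$, and hence
\begin{equation}\label{eq:adv}
\E\big[\eta(t)\ind{|t|\le\tau}\,\psi_{X_0}(\theta)\big]\ge a/2 .
\end{equation}

\paragraph{From accuracy to changed predictions}
Let $\varphi$ be the standard normal density. Define $w(t)=\varphi(t)^{-1}\int_{|t|}^\tau\eta(u)\varphi(u)\,du$ for $|t|\le\tau$ and $w(t)=0$ otherwise. Since $\eta$ is odd and $0\le\eta(u)\le u/2$ for $u\ge0$, we have $0\le w\le1/2$ and $(w\varphi)'=-\eta\varphi$ on $(-\tau,\tau)$. Write $\theta=\theta^\perp+tx/d$, with $\theta^\perp$ independent of $t$. Integration by parts in $t$ shows that the left side of \eqref{eq:adv} equals
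\[
\frac1d\,\E\big[w(t)\,X_0^\top\nabla\psi_{X_0}(\theta)\big].
\]
The gradient of the log-likelihood of $Z_l$ is $\zeta_lX_l$, where $\zeta_l=(Y_l-\eta(\theta^\top X_l))/2\in[-1,1]$. Given $\theta$, it has mean zero and is independent of $\hat f^{\backslash l}$. Therefore
\[
\nabla\psi_x(\theta)=\sum_{l=1}^m\E\big[(\hat f(x)-\hat f^{\backslash l}(x))\zeta_lX_l\mid\theta\big].
\]
Let $A_l=\{\hat f(X_0)\ne\hat f^{\backslash l}(X_0),\ |t|\le\tau\}$ and $p=\frac1m\sum_l\P(A_l)$. We have shown that
\begin{equation}\label{eq:finger}
\frac{ad}2\le\sum_{l=1}^m\E\big[\ind{A_l}\,|X_0^\top X_l|\big].
\end{equation}

\paragraph{Bounding the inner products}
Since $|X_0^\top X_l|\le d$, \eqref{eq:finger} gives $mp\ge a/2$. Next, $\E\exp(\lambda|X_0^\top X_l|)\le2e^{\lambda^2d/2}$ for $\lambda>0$. Choose $l$ uniformly at random, apply Jensen's inequality conditionally on $A_l$, and optimize over $\lambda$. This bounds the right side of \eqref{eq:finger} by $mp\sqrt{2d\log(2/p)}$. As $2/p\le4m/a$,
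\[
mp\ge\frac a2\max\Big(1,\sqrt{\frac d{2\log(4m/a)}}\Big).
\]

\paragraph{From changed predictions to loss stability}
The two 0-1 losses differ by $-Y_0(\hat f(X_0)-\hat f^{\backslash l}(X_0))/2$. Given everything except $Y_0$, the variance of this difference is $\ind{\hat f(X_0)\ne\hat f^{\backslash l}(X_0)}(1-\eta(t)^2)$. By the law of total variance, $\E[\lstab(h;P_\theta)]\ge(1-\eta(\tau)^2)\,p$. \qed

\section{Proof of Thm.~\ref{thm:ci}: Asymptotically exact intervals and bands}\label{app:ci}
For (i), let $\sigma_n^2=\Var(\bar g(Z_0))$. Lemma~\ref{lem:single} and Chebyshev's inequality give $\hat\sigma_n^2-\sigma_n^2\toprob0$. By Thm.~\ref{thm:linear} and Lindeberg's theorem, $\sqrt n(\Qh-Q_n)g/\sigma_n\todist\mathcal N(0,1)$. Slutsky's theorem gives the coverage.

For (ii), let $S_n=\sqrt n|\phi(\Qh)-\phi(Q_n)|$ and $S_n^*=\sqrt n|\phi(\Qh^*)-\phi(\Qh)|$, and define $S_n^{**}$ in the same way from a second resample. Both $Q_n$ and $\Qh$ converge to $Q_\infty$ in probability. By Thm.~\ref{thm:donsker}, uniform differentiability, and the extended continuous mapping theorem \citep[Thm.~1.11.1]{vdvw}, the triple $(S_n,S_n^*,S_n^{**})$ converges to three independent copies of $|\phi'(\mathbb G)|$. Let $G$ be their distribution function and let $G_n(t)=\P(S_n^*\le t\mid Z_{1:n})$. Then $\E G_n(t)\to G(t)$ and
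\[
\E[G_n(t)^2]=\P(S_n^*\le t,\ S_n^{**}\le t)\to G(t)^2 .
\]
So $G_n(t)\toprob G(t)$, and the convergence is uniform in $t$ because $G$ is continuous. Hence $G_n(S_n)$ and $G_n(S_n-)$ are both asymptotically uniform on $[0,1]$. The coverage event contains $\{G_n(S_n)<1-\alpha\}$ and is contained in $\{G_n(S_n-)\le1-\alpha\}$, so its probability tends to $1-\alpha$. \qed

\end{document}
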